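# Learning Kronecker-Structured Graphs without Degree or Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Product graphs describe the dependencies in multi-way data through small factor graphs. Shi and Mishne (2025) bound the Frobenius error of learning a Kronecker product Laplacian from smooth signals, assuming that the factors are sparse, their degrees are bounded above and below, and the product has a spectral gap. We remove these assumptions and strengthen the loss. Consider any connected Kronecker, strong or Cartesian product on $p$ nodes whose factors have $m$ edges in total. From $n\gtrsim m\log^{13}p$ signals, a polynomial-time estimator returns factor graphs whose product has Frobenius error $O(\lambda_{\max}\sqrt{m\log p/n})$ and Kullback–Leibler error $O(m\log^6p/n)$. The constants are absolute, and the second rate is optimal up to logarithms. We also show that the penalized maximum likelihood estimator misses this rate by a polynomial factor.

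## 1 INTRODUCTION

Graph signal processing (GSP) analyzes data through the spectrum of a graph. Often the graph must first be inferred, and a standard approach looks for a Laplacian on which the observed signals are smooth (Dong et al., 2016; Egilmez et al., 2017).

When each signal is a $p_1\times p_2$ matrix, it is natural to learn a row graph and a column graph and to combine them by a graph product. Shi and Mishne (2025) studied the penalized maximum likelihood estimator (MLE) for the Kronecker product and proposed an alternating algorithm for it, KSGL. With $p=p_1p_2$, their main result (Theorem 4.4 there) states that for sufficiently large $n$,

$$\|\widehat L-L\|_F\le c\sqrt{(p_1+p_2)\log p/n}.\tag{1}$$

They leave the theory of the strong product open.

The constant in their proof depends on the extreme degrees and grows with $1/\lambda_2(L)$. For two odd cycles of length $k$, it is at least of order $k^2$. The Frobenius norm is also a weak loss for such graphs, since it barely sees the low frequencies that carry smooth signals. We therefore measure the error relative to $L$ as well. Our contributions are as follows.

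- We give a polynomial-time estimator that achieves (1) with no spectral gap and no degree condition. Its constant depends only on the edge density and on the scale $\|L\|_2$.
- The same estimator is nearly optimal in relative error for every connected Kronecker, strong or Cartesian product. Its rate depends on the sum of the two edge counts, although the product graph can have as many edges as their product.
- We prove that the penalized MLE does not have this property, for any choice of penalty.

**Notations:** $C$ and $c$ are positive absolute constants that may change between occurrences. $A^\dagger$ is the pseudo-inverse, and $\|A\|_2$ is the operator norm. For positive semidefinite matrices, $A\asymp B$ means $cB\preceq A\preceq CB$, and $A\approx_\eta B$ means $e^{-\eta}B\preceq A\preceq e^\eta B$. Matrices are vectorized so that $fg^T$ becomes $f\otimes g$. The *slices* of a $p\times p$ matrix along $v\in\mathbb R^{p_2}$ and $u\in\mathbb R^{p_1}$ are

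$$A[v]=(I\otimes v)^TA(I\otimes v),\qquad A\{u\}=(u\otimes I)^TA(u\otimes I).$$

## 2 BACKGROUND

### 2.1 Graph Representations

A weighted graph is a symmetric nonnegative matrix $W$ with zero diagonal. Its degree matrix is $D=\operatorname{diag}(W\mathbf 1)$ and its Laplacian is $D-W$. A symmetric matrix $M$ is *diagonally dominant* (SDD) if $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. Both $D-W$ and $D+W$ are SDD.

**Definition 2.1.** For $H\succeq0$ and a symmetric $A$ that vanishes on $\ker H$, the relative Frobenius norm is $\|A\|_H=\|H^{\dagger/2}AH^{\dagger/2}\|_F$.

This is the Hilbert–Schmidt norm of the bilinear form $A$ in the inner product $H$. It therefore has the following properties.

- **(N1)** If $H\preceq tH'$, then $\|A\|_{H'}\le t\|A\|_H$. In particular, $\|A\|_F\le\|H\|_2\|A\|_H$.
- **(N2)** $\|A\otimes A'\|_{H\otimes H'}=\|A\|_H\|A'\|_{H'}$.
- **(N3)** $\|R^TAR\|_{R^THR}\le\|A\|_H$ for every matrix $R$.
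- **(N4)** $\pm A\preceq\|A\|_H\,H$.

### 2.2 Smooth Signals and the Likelihood

We observe independent matrices $X_1,\dots,X_n\in\mathbb R^{p_1\times p_2}$, where $p_1,p_2\ge2$. Their vectorizations have law $\mathcal N(0,L^\dagger)$, with $L$ the Laplacian of a connected product graph. Let $S$ be their sample covariance. The penalized MLE of Shi and Mishne minimizes

$$\langle L',S\rangle-\log{\det}^\dagger L'+\rho_1\|w_1'\|_1+\rho_2\|w_2'\|_1\tag{2}$$

over nonnegative factor weights $w_1',w_2'$. Here $L'$ is the Laplacian of their product and $\det^\dagger$ is the pseudo-determinant.

## 3 KRONECKER STRUCTURED GRAPH LEARNING

### 3.1 Product Graph Learning

Let factor $k$ have weights $W_k$, degrees $D_k$, Laplacian $L_k$ and $m_k$ edges, and put $m=m_1+m_2$. All three products have a Laplacian of the form

$$\mathcal L(W_1,W_2)=L_1\otimes K_2+K_1\otimes L_2,\qquad
K_k=\begin{cases}\frac12(D_k+W_k)&\text{Kronecker},\\ I+\frac12(D_k+W_k)&\text{strong},\\ I&\text{Cartesian}.\end{cases}$$

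We normalize by setting $q_k=\mathbf 1^TK_k\mathbf 1$, $P_1=q_2L_1$, $P_2=q_1L_2$ and $Q_k=K_k/q_k$. Then

$$L=P_1\otimes Q_2+Q_1\otimes P_2,\qquad P_1=L[\mathbf 1],\qquad P_2=L\{\mathbf 1\}.\tag{3}$$

Every slice $L[v]=(v^TQ_2v)P_1+(v^TP_2v)Q_1$ is SDD, and is supported on the diagonal and the edges of the first factor. This holds for all $v$, so an inaccurate estimate of the second factor does not destroy sparsity in the first.

### 3.2 The Estimator

The estimator has four stages.

1. The average of the columns of $X$ with least variance is, after centering, exactly a smooth signal on the first factor. We find this average by regression and use it to estimate $P_1$. The rows give $P_2$.
2. Nearly bipartite factors create further low frequencies, which the first stage does not resolve. Alternating eigenvector computations find them and give a spectral approximation $\Theta_0$ of $L$.
3. We repeatedly debias the current estimate, threshold it, and project it onto a linearization of (3). The thresholded statistics pool all slices of a mode. A convexity argument shows that wavelet-like frames built for only $O(\log p)$ slices control all the others.
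4. Convex programs turn the result into factor graphs.

> **Algorithm 1**
>
> **Input:** signals $\{X_r\}$ and the type of product.
> **Output:** factor weights $\widehat W_1,\widehat W_2$.
>
> 1. Compute $\tilde P_1,\tilde P_2$ as in Lemma A.3.
> 2. Compute $\Theta_0$ as in Lemma A.4, and set $\Theta=\Theta_0$.
> 3. Repeat $O(\log p)$ times: form $2\Theta-\Theta S\Theta$ on fresh signals, and update $\Theta$ by Lemma A.2, using the space and the statistics of Lemmas A.5 and A.6.
> 4. Fit nonnegative factor weights by minimizing (12).

## 4 THEORETICAL RESULTS

Shi and Mishne obtain (1) under three assumptions.

- **(A1)** The factors are sparse: $m_k\le s_kp_k$.
- **(A2)** All weighted degrees of the factors lie in $[1/d,d]$.
- **(A3)** All nonzero eigenvalues of $L$ lie in $[1/z,z]$.

We assume only that the product is connected. By *polynomial time* we mean polynomially many matrix operations and semidefinite programs of polynomial size, in exact arithmetic. For the strong product, their number has an extra factor $\log^2(p+\operatorname{Tr}L)$. All proofs are in the appendix.

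**Theorem 4.1 (High-dimensional consistency).** *There are absolute constants $C_0,C$ with the following property. Let $L$ be the Laplacian of a connected Kronecker, strong or Cartesian product of two weighted graphs, and let $n\ge C_0m\log^{13}p$. Algorithm 1 runs in polynomial time and does not need to know $m$. With probability at least $1-p^{-2}$, the Laplacian $\widehat L=\mathcal L(\widehat W_1,\widehat W_2)$ satisfies*

$$\|\widehat L-L\|_L\le C\sqrt{\frac{m\log^6p}{n}},\qquad
\|\widehat L-L\|_F\le C\|L\|_2\sqrt{\frac{m\log p}{n}}.\tag{4}$$

Under (A1), the second bound is (1) with $c=C\|L\|_2\sqrt{\max(s_1,s_2)}$. Thus (A2) and the lower bound in (A3) are not needed, while the factor $\|L\|_2$ only sets the scale. For two odd cycles of length $k$, the bound drops from order at least $k^{5/2}\sqrt{\log k/n}$ to $\sqrt{k\log k/n}$.

The first bound controls the distribution, the whole spectrum and the factors.

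**Corollary 4.2.** *On the event of Theorem 4.1, put $\delta=\|\widehat L-L\|_L$. Then*

$$\mathrm{KL}\big(\mathcal N(0,L^\dagger)\,\|\,\mathcal N(0,\widehat L^\dagger)\big)\le\delta^2,\qquad(1-\delta)L\preceq\widehat L\preceq(1+\delta)L,$$

*and $\|t_k\widehat L_k-L_k\|_{L_k}\le\delta$ for some scalars $t_1,t_2>0$.*

The next result shows that, for large $n$, the first rate in (4) is optimal within a factor $\log^3p$ around every product graph.

**Theorem 4.3 (Lower bound).** *Let $L$ be as in Theorem 4.1, with $m_1\ge m_2$, and let $n\ge1$. Let $w_{\min}$ be the least edge weight of the first factor, and put $r=\min\{w_{\min}/(2\|L_1\|_2),\,c\sqrt{m/n}\}$. For every estimator there is a product Laplacian $L'$ of the same type, with the same edges and with $\|L'-L\|_L\le r$, under which $\|\widehat L-L'\|_{L'}\ge cr$ with probability at least $1/2$.*

For unweighted factors of bounded degree, a small relative error therefore requires $n\gtrsim m$. So the sample size in Theorem 4.1 is also necessary, up to logarithms. The change of estimator is needed as well.

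**Theorem 4.4 (Suboptimality of the penalized MLE).** *Let $L$ be the Laplacian of the Kronecker product of an unweighted star with $k\ge2$ leaves and an unweighted triangle. For each $n$, choose any $\rho_1,\rho_2\ge0$ and any pair $(\widehat W_1,\widehat W_2)$ with connected product such that $\widehat W_1$ minimizes (2) given $\widehat W_2$. Then*

$$\liminf_{n\to\infty}\ \mathbb P\big\{\|\mathcal L(\widehat W_1,\widehat W_2)-L\|_L\ge ck/\sqrt n\big\}\ge c.$$

This covers the global minimizers of (2) and the fixed points of KSGL. On the same graph, Theorem 4.1 gives $C\sqrt{k\log^6k/n}$.

Theorem 4.1 says nothing below its sample threshold. In that range we still obtain the Frobenius rate for the Kronecker product, but by exhaustive search.

**Theorem 4.5 (All sample sizes).** *For the Kronecker product, suppose that $m$ and a bound $z\ge\|L\|_2$ are known. For every $n\ge1$, some estimator satisfies $\|\widehat L-L\|_F\le Cz\sqrt{m\log p/n}$ with probability at least $1-p^{-2}$.*

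## 5 Related Work

**Smooth Graph Learning.** Ying et al. (2021) give Frobenius rates for sparse Laplacians under eigenvalue bounds. Pavez (2022) needs no such bounds, and obtains the slower rate $p\sqrt{\log p/n}$ in symmetrized Kullback–Leibler divergence. Echave-Sustaeta Rodríguez et al. (2026) sparsify the MLE spectrally. Kelner et al. (2020) recover the edges of walk-summable models without a condition number, given a lower bound on the edge strengths. Devroye et al. (2020) obtain nearly optimal total variation rates for arbitrary sparse Gaussian graphical models, using a minimum distance estimator with no running time guarantee. None of these results uses product structure, and a Kronecker product has $2m_1m_2$ edges.

**Product Graph Learning.** The closest work is Shi and Mishne (2025), whose model we adopt. Our proofs do not use their results. The Cartesian product, which is linear in its factors, was analyzed under spectral assumptions by Shi and Mishne (2024).

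**Matrix Variate Distributions.** Rates under eigenvalue bounds are known for sparse Kronecker product precision matrices (Tsiligkaridis et al., 2013; Sun and Khare, 2025) and for Kronecker sums (Greenewald et al., 2019). Franks et al. (2021) prove relative error bounds without a condition number for dense matrix and tensor normal models; see also He and Cheng (2026). Those models are invariant under changes of basis in each mode, and product Laplacians are not.

**Techniques.** Lemma A.1 builds on the hitting probabilities and the level-set energy bound of Schild et al. (2018, Proposition 2.5). It also uses random elimination orders (Kyng and Sachdeva, 2016), importance sampling (Spielman and Srivastava, 2011) and the double cover of Gremban (1996). Soft thresholding is due to Donoho and Johnstone (1994). The debiasing formula is that of Janková and van de Geer (2015), and repeated linearization is the Gauss–Newton principle. Theorem 4.4 is modeled on the failure of adaptation found by Soloff et al. (2020) for M-matrices. Theorem 4.5 uses score matching (Hyvärinen, 2005).

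## 6 CONCLUSIONS

Kronecker, strong and Cartesian product graphs can be learned in polynomial time from a number of smooth signals nearly linear in the size of the factors, whatever the weights, degrees and spectral gap. The results are theoretical: we have not optimized the logarithms or implemented the estimator. Products of three or more factors are a natural next step.

## A Proof of Main Theorems

### A.1 Proof of Theorem 4.1

Put

$$\ell=\log p,\qquad\varepsilon=\sqrt{m\ell^6/n},\qquad\varepsilon_0=\varepsilon\ell^{-5/2}=\sqrt{m\ell/n}.$$

The hypothesis says $\varepsilon\le C_0^{-1/2}\ell^{-7/2}$, and $C_0$ is chosen last. Both factors are connected, so $\ell\le p_1+p_2\le2m$.

Split the first half of the sample into $O(\ell)$ batches, each of size $\nu\ge cn/\ell$. Every use of the data takes a new batch, and we argue conditionally on the past. Each probabilistic claim below fails with probability at most any prescribed power of $1/p$, after adjusting constants. The number of claims is polynomial in $p$, so all of them hold together with probability at least $1-p^{-2}$.

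We use four standard facts. For the first two, see Vershynin (2018).

- **(P1)** The sample covariance of $\nu\ge C(d+\ell)$ draws from $\mathcal N(0,\Sigma)$ in $\mathbb R^d$ is $\approx_\eta\Sigma$, with $\eta=C\sqrt{(d+\ell)/\nu}$.
- **(P2)** For $\nu\ge C\ell$ standard Gaussian vectors with sample covariance $S$, and a fixed matrix $G$, we have $|\langle G,S-I\rangle|\le C\|G\|_F\sqrt{\ell/\nu}$.
- **(P3)** If $Z$ is a $d$-dimensional Wishart matrix with $\nu\ge d$ degrees of freedom and scale $\Sigma\succ0$, then $\phi^T\Sigma^{-1}\phi/\phi^TZ^{-1}\phi\sim\chi^2_{\nu-d+1}$ for fixed $\phi\ne0$ (Muirhead, 1982, Theorem 3.2.12).
- **(P4)** Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most 1. If $\mathbb EZ\succeq\mu I$, then $Z\succeq\mu I/2$ with probability at least $1-de^{-\mu/8}$ (Tropp, 2012, Theorem 1.1).

#### Two tools

For a finite family $\Phi$ of vectors, define

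$$F_\Phi(A,H)=\sum_{\phi,\phi'\in\Phi}\frac{(\phi^TA\phi')^2}{(\phi^TH\phi)(\phi'^TH\phi')}.$$

Here and below, terms with zero denominator are omitted. Their numerators also vanish.

**Lemma A.1.** *Let $H$ have order at most $p$, with $H\asymp M$ for some SDD matrix $M$. From $H$ one can compute a family $\Phi$ such that:*

1. *each coordinate lies in the support of at most $C\ell^3$ members of $\Phi$;*
2. *$F_\Phi(A,H)\ge c\ell^2\|A\|_H^2$ for all symmetric $A$ vanishing on $\ker H$;*
3. *$F_\Phi(A,H')\le C\ell^6\|A\|_{H'}^2$ whenever $H'\asymp M'$ for some SDD matrix $M'$ and $A$ vanishes on $\ker H'$.*

*Proof.* Find an SDD matrix $M\asymp H$ by semidefinite programming. We construct $\Phi$ with property 1 and with

$$\sum_{\phi\in\Phi}\frac{(b^T\phi)^2}{\phi^TM\phi}\ge c\ell\,b^TM^\dagger b\qquad\text{for all }b\in\operatorname{range}M.\tag{5}$$

To see that this suffices, put $\Gamma_H=\sum_\phi H^{1/2}\phi\phi^TH^{1/2}/\phi^TH\phi$ and $\bar A=H^{\dagger/2}AH^{\dagger/2}$. Then $F_\Phi(A,H)=\operatorname{Tr}(\bar A\Gamma_H\bar A\Gamma_H)$. By (5), $\Gamma_H\succeq c\ell I$ on the range of $H$, which gives property 2.

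An SDD quadratic form is a nonnegative combination of terms $(x_i\pm x_j)^2$ and $x_i^2$. Applying Cauchy–Schwarz and property 1 to each term gives $x^TH'x\le C\ell^3\sum_\phi t_\phi^2\,\phi^TH'\phi$ for $x=\sum_\phi t_\phi\phi$. Hence $\|\Gamma_{H'}\|_2\le C\ell^3$, which gives property 3.

*Reduction.* Write $M=M_-+M_+$, where $M_+$ holds the positive off-diagonal entries, and set

$$\hat M=\begin{pmatrix}M_-&-M_+\\-M_+&M_-\end{pmatrix}.$$

This matrix is SDD, has nonpositive off-diagonal entries, and maps $(x,-x)$ to $(Mx,-Mx)$. Given a family for $\hat M$, replace each member $\hat\phi=(\phi^+,\phi^-)$ by $\phi=\phi^+-\phi^-$. Then $\phi^TM\phi\le2\hat\phi^T\hat M\hat\phi$, so (5) for $\hat M$ at $(b,-b)$ implies (5) for $M$.

Next, delete one coordinate from each connected component on which $\hat M$ is singular. This preserves the form $b^T\hat M^\dagger b$ on the range of $\hat M$. We may therefore assume that $M$ is positive definite, of order $d\le2p$, with nonpositive off-diagonal entries.

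*An orthogonal basis.* Order the coordinates uniformly at random as $i_1,\dots,i_d$, and let $I_k=\{i_1,\dots,i_k\}$. Let $h_k$ equal 1 at $i_k$ and 0 on $I_{k-1}$, with $Mh_k=0$ outside $I_k$. Thus $h_k(x)$ is the probability that the killed random walk associated with $M$, started at $x$, first enters $I_k$ at $i_k$.

Given $i_{k+1},\dots,i_d$, the index $i_k$ is uniform in $I_k$. So $h_k(x)\in[0,1]$ has conditional mean at most $1/k$, and

$$\mathbb E\exp\sum_kh_k(x)\le\prod_k(1+2/k)\le(d+2)^2.$$

By Markov's inequality, $\sum_kh_k(x)\le C\ell$ for all $x$.

For $k<k'$, the vector $Mh_k$ is supported on $I_k$, where $h_{k'}$ vanishes. Hence the $h_k$ are $M$-orthogonal, and $M^{-1}=\sum_kh_kh_k^T/E_k$ with $E_k=h_k^TMh_k$.

*Level sets.* Let $\psi$ be nondecreasing and 1-Lipschitz, with $\psi(0)=0$. Comparing the forms term by term gives

$$\psi(h_k)^TM\psi(h_k)\le\psi(h_k)^TMh_k=\psi(1)E_k.$$

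Let $R=\lceil\log_24d\rceil$, and for $1\le r\le R$ put $h_{k,r}=\min\{(h_k-2^{-r})_+,2^{-r}\}$. Then $h_k=\sum_rh_{k,r}+\min\{h_k,2^{-R}\}$. The piece $h_{k,r}$ has energy at most $2^{-r}E_k$, and the last piece has energy at most $2^{-R}E_k$. By Cauchy–Schwarz,

$$b^TM^{-1}b\le2R\sum_{k,r}\frac{(b^Th_{k,r})^2}{E_k}+2d\,2^{-R}\,b^TM^{-1}b.$$

Therefore $\sum_{k,r}h_{k,r}h_{k,r}^T/E_k\succeq M^{-1}/(4R)$.

*Sampling.* For each $(k,r)$, make $J=\lceil C\ell^2\rceil$ independent trials. In each trial, add $h_{k,r}/\sqrt{2^{-r}E_k}$ to $\Phi$ with probability $2^{-r}$. These vectors have energy at most 1, and $\mathbb E\sum_\phi\phi\phi^T\succeq\frac J{4R}M^{-1}$. So (P4) gives (5).

The expected number of supports containing $x$ is

$$J\sum_k\ \sum_{r:\,2^{-r}<h_k(x)}2^{-r}\le2J\sum_kh_k(x)\le C\ell^3.$$

The scalar Chernoff bound now gives property 1. ∎

Let $\operatorname{soft}_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+$, applied coordinatewise.

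**Lemma A.2.** *Let $T$ be a subspace of a Euclidean space $\mathcal H$, and let $\Psi:\mathcal H\to\mathbb R^N$ be linear. Suppose that $\|\Psi\Delta\|\le\kappa_+\|\Delta\|$ on $\mathcal H$ and $\|\Psi\Delta\|\ge\kappa_-\|\Delta\|$ on $T$, where $0<\kappa_-\le\kappa_+$. Suppose also that $\Psi Z$ has at most $s$ nonzero coordinates and $\|\Psi(Y-\bar Y)\|_\infty\le\lambda$. Then*

$$\widehat Z=\arg\min_{Z'\in T}\|\Psi Z'-\operatorname{soft}_\lambda(\Psi Y)\|$$

*satisfies*

$$\|\widehat Z-Z\|\le\frac{2\lambda\sqrt s}{\kappa_-}+\frac{2\kappa_+}{\kappa_-}\big(\|\bar Y-Z\|+\operatorname{dist}(Z,T)\big).$$

*Proof.* The vector $\operatorname{soft}_\lambda(\Psi Z+\Psi(Y-\bar Y))$ vanishes off the support of $\Psi Z$, and differs from $\Psi Z$ by at most $2\lambda$ in each coordinate. Soft thresholding is 1-Lipschitz, so $y=\operatorname{soft}_\lambda(\Psi Y)$ satisfies

$$\|y-\Psi Z\|\le2\lambda\sqrt s+\kappa_+\|\bar Y-Z\|.$$

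Let $Z_T$ be the point of $T$ nearest to $Z$. Since $\Psi\widehat Z$ is the orthogonal projection of $y$ onto $\Psi T$, we have $\kappa_-\|\widehat Z-Z_T\|\le\|y-\Psi Z_T\|$. The triangle inequality finishes the proof. ∎

#### Stage 1: the factor Laplacians

Put $f_1=\mathbf 1$. The form $P_1$ is positive definite on $\{f:\mathbf 1^TQ_1f=0\}$. Choose a $P_1$-orthonormal basis $f_2,\dots,f_{p_1}$ of this space that diagonalizes $Q_1$, and let $\alpha_i=f_i^TQ_1f_i\ge0$. Define $g_j$ and $\beta_j$ in the same way for the second factor.

By (3), $L$ is diagonal in the basis $f_i\otimes g_j$. Hence, up to a multiple of $\mathbf 1\mathbf 1^T$,

$$X=\sum_{(i,j)\ne(1,1)}\zeta_{ij}f_ig_j^T,\qquad
\operatorname{Var}\zeta_{ij}=\begin{cases}1/(\alpha_i+\beta_j)&i,j\ge2,\\1&\text{otherwise},\end{cases}\tag{6}$$

where the $\zeta_{ij}$ are independent centered Gaussians.

**Lemma A.3.** *One can compute symmetric matrices $\tilde P_k$ with $\tilde P_k\mathbf 1=0$ and $\|\tilde P_k-P_k\|_{P_k}\le C\varepsilon$.*

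*Proof.* By symmetry, take $k=1$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $\pi=Q_2\mathbf 1$ and $\Sigma(v)=\operatorname{Cov}(\Pi Xv)$.

We have $g_1^T\pi=1$ and $g_j^T\pi=0$ for $j\ge2$. By (6), $\Pi X\pi$ depends only on the $\zeta_{i1}$ and has covariance $P_1^\dagger$. For $h\perp\mathbf 1$, the vector $Xh$ depends only on the $\zeta_{ij}$ with $j\ge2$. The two are independent, so

$$\Sigma(\pi+h)=P_1^\dagger+\Sigma(h)\qquad(h\perp\mathbf 1).\tag{7}$$

*A coarse start.* For each pair $e$ of product vertices, let $b_e$ be its incidence vector and $R_e=b_e^TL^\dagger b_e$ its effective resistance. The sample variance $\hat R_e$ of the corresponding difference of signal values is within a factor 2 of $R_e$.

Put $\check L=\sum_eb_eb_e^T/\hat R_e$. Each edge weight is at most $1/R_e$, and $b_eb_e^T\preceq R_eL$. Hence $L/2\preceq\check L\preceq p^2L$. So $M=\check L[\mathbf 1]/p^2$ satisfies

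$$P_1/\kappa\preceq M\preceq2P_1\tag{8}$$

with $\kappa=2p^2$.

*Regression.* Given (8), let $v=\pi+h$ minimize $\sum_r\|M^{1/2}X_rv\|^2$ over a new batch, subject to $\mathbf 1^Tv=1$. The vectors $M^{1/2}X_r\pi$ have covariance at most $2I$. They are independent of the linear map $h'\mapsto(M^{1/2}X_rh')_r$ on $\mathbf 1^\perp$, whose range has dimension less than $p_2$. Up to sign, $(M^{1/2}X_rh)_r$ is their projection onto that range. Thus

$$\sum_r\|M^{1/2}X_rh\|^2\le C(p_2+\ell).$$

Apply (P1) to the vectors $X_r^Tu$, for each column $u$ of $M^{1/2}$. It shows that the left side is at least $\frac\nu2\operatorname{Tr}(M\Sigma(h))$, uniformly in $h$. With (8), we get

$$\operatorname{Tr}(P_1\Sigma(h))\le C\kappa m/\nu.$$

Now replace $M$ by the pseudo-inverse of the sample covariance of $\Pi Xv$ on a new batch. By (7) and (P1), the relation (8) holds with $\kappa$ replaced by $2(1+C\kappa m/\nu)\le2+\kappa/2$. After $O(\ell)$ rounds we have $M\asymp P_1$ and $\operatorname{Tr}(P_1\Sigma(h))\le Cm/\nu$. By (7), the matrix $\bar Y=\Sigma(v)^\dagger$ then satisfies $\|\bar Y-P_1\|_{P_1}\le Cm/\nu$.

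*Thresholding.* On a new batch, set $y_r=\Pi X_rv$ and $Y=(\nu-p_1+2)(\sum_ry_ry_r^T)^\dagger$. Take $\Phi$ from Lemma A.1 for $H=M$, normalize its members so that $\phi^TM\phi=1$, and put $\Psi A=(\phi^TA\phi')_{\phi,\phi'}$.

Apply (P3) on $\mathbf 1^\perp$ to the vectors $\Pi(\phi\pm\phi')$. By polarization, $\|\Psi(Y-\bar Y)\|_\infty\le C\sqrt{\ell/\nu}$. Since $P_1$ has $O(m)$ nonzero entries, $\Psi P_1$ has at most $Cm\ell^6$ nonzero coordinates.

Use Lemma A.2 with the norm $\|\cdot\|_M$, with $\kappa_-=c\ell$ and $\kappa_+=C\ell^3$, and with $T=\mathcal H$ the symmetric matrices that annihilate $\mathbf 1$. The resulting error is at most $C\sqrt{m\ell^5/\nu}+C\ell^2m/\nu\le C\varepsilon$. ∎

#### Stage 2: a spectral approximation

Let $\alpha_*=\min_{i\ge2}\alpha_i$, $\beta_*=\min_{j\ge2}\beta_j$ and $\gamma=\alpha_*+\beta_*$. The product is connected, so $\gamma>0$. The matrices

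$$N_1=Q_1+\beta_*P_1,\qquad N_2=Q_2+\alpha_*P_2$$

are positive definite. For each $k$, $\gamma$ is the largest number with $\gamma P_k\preceq N_k$. Moreover,

$$L=P_1\otimes N_2+N_1\otimes P_2-\gamma P_1\otimes P_2.\tag{9}$$

Each of the first two terms dominates $\gamma P_1\otimes P_2$. It follows that $P_1\otimes N_2$, $N_1\otimes P_2$ and $\gamma P_1\otimes P_2$ are all $\preceq L$.

**Lemma A.4.** *One can compute $\tilde N_k\approx_{C\varepsilon}N_k$, $\tilde\gamma\approx_{C\varepsilon}\gamma$ and $\Theta_0\approx_{C\varepsilon}L$.*

*Proof.* For nonzero $u\perp\mathbf 1$ and $v\perp\mathbf 1$, define

$$\omega_i=\frac{(f_i^Tu)^2}{u^TP_1^\dagger u},\qquad\omega'_j=\frac{(g_j^Tv)^2}{v^TP_2^\dagger v}\qquad(i,j\ge2).$$

Both are probability vectors. Define $\delta(u),\delta'(v)\ge0$ by

$$\frac1{\gamma+\delta(u)}=\sum_i\frac{\omega_i}{\alpha_i+\beta_*},\qquad\frac1{\gamma+\delta'(v)}=\sum_j\frac{\omega'_j}{\alpha_*+\beta_j}.$$

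By (6),

$$\sigma(u,v):=\frac{\operatorname{Var}(u^TXv)}{(u^TP_1^\dagger u)(v^TP_2^\dagger v)}=\sum_{i,j}\frac{\omega_i\omega'_j}{\alpha_i+\beta_j}.$$

Thus $\max_u\sigma(u,v)=1/(\gamma+\delta'(v))$. The function $t\mapsto t/(1+at)$ is concave for $a\ge0$. Applying Jensen's inequality first in $j$ and then in $i$ gives

$$\sigma(u,v)\le\sum_i\frac{\omega_i}{\alpha_i+\beta_*+\delta'(v)}\le\frac1{\gamma+\delta(u)+\delta'(v)}.$$

Given $v$, let $\hat\Sigma$ be the sample covariance of $Xv$ on a new batch. Let $u\perp\mathbf 1$ maximize $u^T\hat\Sigma u/u^T\tilde P_1^\dagger u$. By (P1), Lemma A.3 and (N4), this $u$ maximizes $\sigma(\cdot,v)$ within a factor $e^{C\varepsilon}$. Hence

$$\delta(u)\le C\varepsilon\,(\gamma+\delta'(v)).$$

The same holds with the two modes exchanged.

Start from $v=\tilde P_2^{1/2}\xi$, with $\xi$ standard Gaussian. For an index $j$ with $\beta_j=\beta_*$, the variable $g_j^Tv$ is Gaussian with variance at least $1/2$, while $v^TP_2^\dagger v\le2\|\xi\|^2$. So $\omega'_j\ge p^{-C}$, and therefore $\delta'(v)\le p^C\gamma$. After $O(\ell)$ alternating steps, both $\delta(u)$ and $\delta'(v)$ are at most $C\varepsilon\gamma$.

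By (6) and the definition of $N_1$,

$$\frac{\operatorname{Cov}(Xv)}{v^TP_2^\dagger v}=f_1f_1^T+\sum_{i\ge2}f_if_i^T\sum_j\frac{\omega'_j}{\alpha_i+\beta_j},\qquad
N_1^{-1}=f_1f_1^T+\sum_{i\ge2}\frac{f_if_i^T}{\alpha_i+\beta_*}.$$

The ratio $(\alpha+\beta_*)/(\alpha+\beta_j)$ is at most 1 and is nondecreasing in $\alpha$. So the first matrix lies between $\frac\gamma{\gamma+\delta'(v)}N_1^{-1}$ and $N_1^{-1}$. We may therefore take $\tilde N_1=(v^T\tilde P_2^\dagger v)\hat\Sigma^{-1}$, and define $\tilde N_2$ symmetrically.

Let $\tilde\gamma$ be the largest number with $\tilde\gamma\tilde P_1\preceq\tilde N_1$. Define $\Theta_0$ by substituting all the estimates into (9). Each of the three terms changes by a matrix between $-C\varepsilon L$ and $C\varepsilon L$. ∎

#### Stage 3: refinement

Let $f$ minimize $f^T\tilde N_1f$ subject to $f^T\tilde P_1f=1$, and define $g$ likewise for the second factor. Put

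$$a_1=f^TP_1f,\quad b_1=f^TQ_1f,\quad a_2=g^TP_2g,\quad b_2=g^TQ_2g.$$

Lemmas A.3 and A.4 give $a_k\in[\frac12,2]$, $a_1\alpha_*\le b_1\le2\gamma$ and $a_2\beta_*\le b_2\le2\gamma$. Hence the slices

$$B_1=L[g]=b_2P_1+a_2Q_1,\qquad B_2=L\{f\}=b_1P_2+a_1Q_2$$

satisfy $B_k\asymp N_k$. Substituting into (3) gives

$$L=a_1^{-1}P_1\otimes B_2+a_2^{-1}B_1\otimes P_2-\gamma'P_1\otimes P_2,\qquad0\le\gamma'\le8\gamma.\tag{10}$$

Let $\eta=c_1\ell^{-5/2}$ for a small absolute constant $c_1$, and let $\mathcal K=\{\Theta:\Theta\approx_\eta\Theta_0\}$. This convex set contains $L$ when $C_0$ is large.

Fix a current estimate $\Theta\in\mathcal K$, and let $e=\|\Theta-L\|_L$. Put $\tilde B_1=\Theta[g]$ and $\tilde B_2=\Theta\{f\}$, and define

$$H=\tilde P_1\otimes\tilde B_2+\tilde B_1\otimes\tilde P_2,$$

$$T=\{U\otimes\tilde P_2+U'\otimes\tilde B_2+\tilde P_1\otimes V+\tilde B_1\otimes V'\}.$$

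Here $U,U',V,V'$ range over symmetric matrices with $U'\mathbf 1=0$ and $V'\mathbf 1=0$. Thus $T$ is a subspace of $\mathcal H$, the space of symmetric $p\times p$ matrices that annihilate $\mathbf 1$.

**Lemma A.5.** *We have $H\asymp L$. The distance from $L$ to $T$ in the norm $\|\cdot\|_L$ is at most $C\varepsilon(e+\varepsilon)$.*

*Proof.* Since $\tilde P_k\asymp P_k$ and $\tilde B_k\asymp B_k\asymp N_k$, the first claim follows from (9).

By (N3), $\|\tilde B_k-B_k\|_{B_k}\le e$. Modulo $T$, the three products in (10) equal

$$(P_1-\tilde P_1)\otimes(B_2-\tilde B_2),\qquad(B_1-\tilde B_1)\otimes(P_2-\tilde P_2),\qquad(P_1-\tilde P_1)\otimes(P_2-\tilde P_2).$$

By (N1), (N2) and the remark after (9), their norms are at most $C\varepsilon e$, $C\varepsilon e$ and $C\varepsilon^2/\gamma$, respectively. ∎

The next lemma is what reduces the cost from $m_1m_2$ to $m_1+m_2$.

**Lemma A.6.** *One can compute a linear map $\Psi$ on $(\mathcal H,\|\cdot\|_H)$, with polynomially many coordinates, each of norm at most 1, such that:*

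1. *$\|\Psi\Delta\|\le C\ell^{7/2}\|\Delta\|_H$ on $\mathcal H$;*
2. *$\|\Psi\Delta\|\ge c\ell\|\Delta\|_H$ on $T$;*
3. *$\Psi L$ has at most $Cm\ell^7$ nonzero coordinates.*

*Proof.* Choose a $\tilde B_2$-orthonormal basis $v_1,\dots,v_{p_2}$ that diagonalizes $\tilde P_2$, with diagonal values $0=\tau_1<\tau_2\le\dots\le\tau_{p_2}$. Then $v_1$ is a multiple of $\mathbf 1$. Choose $u_1,\dots,u_{p_1}$ likewise.

The matrix $H$ is diagonal in the basis $u_i\otimes v_j$, so $\|\Delta\|_H^2$ is a weighted sum of the squared entries of $\Delta$ in that basis. Write $\Delta[j]=\Delta[v_j]$. Then

$$H[j]=\tilde P_1+\tau_j\tilde B_1\asymp L[j],\qquad\sum_j\|\Delta[j]\|_{H[j]}^2\le\|\Delta\|_H^2.$$

Split $U,U',V,V'$ into their diagonal and off-diagonal parts in these bases. This gives $T=T_0\oplus T_1\oplus T_2$, where:

- $T_0$ comes from the diagonal parts, and has dimension at most $2(p_1+p_2)$;
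- $T_1$ comes from the off-diagonal parts of $U$ and $U'$;
- $T_2$ comes from the off-diagonal parts of $V$ and $V'$.

The three spaces occupy disjoint sets of entries, so they are orthogonal. On $T_2$, all the slices $\Delta[j]$ vanish. On $T_1$, we have $\Delta[j]=U'+\tau_jU$ and $\sum_j\|\Delta[j]\|_{H[j]}^2=\|\Delta\|_H^2$.

*The map $\Psi_1$.* Call $a\in\{1,\dots,p_2\}$ an *anchor* if $a$ or $p_2+1-a$ is a power of two, including $2^0$. There are $O(\ell)$ anchors. Since $L[a]$ is SDD, Lemma A.1 gives a family $\Phi_a$ for $H[a]$.

For each anchor $a$ and each pair $\phi,\phi'\in\Phi_a$, put

$$s_j=\sqrt{(\phi^TH[j]\phi)(\phi'^TH[j]\phi')},\qquad z(\Delta)=\big(\phi^T\Delta[j]\phi'/s_j\big)_j.$$

Take an orthonormal basis of the span of the two vectors $(1/s_j)_j$ and $(\tau_j/s_j)_j$. The inner products of $z(\Delta)$ with these basis vectors, over all $a,\phi,\phi'$, are the coordinates of $\Psi_1\Delta$.

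By (N4), $\|z(\Delta)\|\le\|\Delta\|_H$, so each coordinate has norm at most 1. With $G_j=\sum_aF_{\Phi_a}(\Delta[j],H[j])$, Lemma A.1 gives

$$\|\Psi_1\Delta\|^2\le\sum_jG_j\le C\ell^7\|\Delta\|_H^2.$$

The first inequality is an equality on $T_1$, because there $z(\Delta)$ lies in the chosen span.

All the slices $L[j]$ are supported on the same $O(m)$ entries. For each anchor, $z(L)$ therefore vanishes for all but $Cm\ell^6$ pairs. Each pair contributes at most two coordinates, so $\Psi_1L$ has at most $Cm\ell^7$ nonzero coordinates.

*The lower bound on $T_1$.* Fix $\Delta\in T_1$ and an index $j$. Put

$$j'=\lceil j/2\rceil,\qquad j''=p_2+1-\lceil(p_2+1-j)/2\rceil.$$

Each of the intervals $[j',j]$ and $[j,j'']$ contains an anchor. Write $\tau_j=\theta\tau_{j'}+(1-\theta)\tau_{j''}$ with $\theta\in[0,1]$, taking $\theta=1$ if $\tau_{j'}=\tau_{j''}$. Then

$$\Delta[j]=\theta\Delta[j']+(1-\theta)\Delta[j''],$$

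and the same identity holds for $H$.

Suppose $\theta>0$, and let $a\in[j',j]$ be an anchor. Then $H[a]=\theta'H[j']+(1-\theta')H[j'']$ for some $\theta'\in[\theta,1]$. With $t=\theta/\theta'$, it follows that

$$\theta H[j']\preceq tH[a]\preceq H[j].$$

Use the right inequality with (N1), then Lemma A.1, and then the left inequality:

$$\|\theta\Delta[j']\|_{H[j]}^2\le\|\theta\Delta[j']\|_{tH[a]}^2\le\frac C{\ell^2}F_{\Phi_a}(\theta\Delta[j'],tH[a])\le\frac C{\ell^2}F_{\Phi_a}(\Delta[j'],H[j']).$$

The term $(1-\theta)\Delta[j'']$ is treated in the same way, with an anchor in $[j,j'']$. Hence $\|\Delta[j]\|_{H[j]}^2\le C\ell^{-2}(G_{j'}+G_{j''})$. Each index occurs at most twice as $j'$ and at most twice as $j''$. Summing over $j$ gives $\|\Psi_1\Delta\|\ge c\ell\|\Delta\|_H$ on $T_1$.

*The full map.* Define $\Psi_2$ symmetrically. Let $\Psi_0$ list the inner products with an orthonormal basis of $T_0$, each repeated $\lceil\ell^7\rceil$ times. Then $\Psi=(\Psi_0,\Psi_1,\Psi_2)$ has properties 1 and 3.

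For $\Delta=\Delta_0+\Delta_1+\Delta_2\in T$, we have $\|\Psi_0\Delta\|\ge\ell^{7/2}\|\Delta_0\|_H$ and $\Psi_1\Delta_2=0$. Therefore

$$c\ell\|\Delta_1\|_H\le\|\Psi_1\Delta_1\|\le\|\Psi_1\Delta\|+C\ell^{7/2}\|\Delta_0\|_H\le C\|\Psi\Delta\|.$$

The same bound holds for $\Delta_2$, which proves property 2. ∎

**The iteration.** Let $S$ be the sample covariance of a new batch, and put $Y=2\Theta-\Theta S\Theta$. Then

$$\mathbb EY-L=-(\Theta-L)L^\dagger(\Theta-L),\qquad\text{so}\qquad\|\mathbb EY-L\|_L\le C\min\{\eta,e\}\,e.$$

Also, $Y-\mathbb EY=-\Theta(S-L^\dagger)\Theta$, with $\Theta\asymp L$. After whitening, (P2) shows that any fixed functional of norm at most 1 for $\|\cdot\|_L$ has absolute value at most $C\sqrt{\ell/\nu}$ at $Y-\mathbb EY$.

Apply Lemma A.2 with $Z=L$, $\bar Y=\mathbb EY$, $\lambda=C\sqrt{\ell/\nu}$ and the map of Lemma A.6. By Lemma A.5, its output satisfies

$$\|\widehat Z-L\|_L\le C\sqrt{m\ell^6/\nu}+C\ell^{5/2}\big(\min\{\eta,e\}\,e+\varepsilon(e+\varepsilon)\big).\tag{11}$$

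The next iterate is the projection of $\widehat Z$ onto $\mathcal K$ in the norm $\|\cdot\|_{\Theta_0}$. Since $L\in\mathcal K$, it also satisfies (11), with a larger constant. If $c_1$ is small and $C_0$ is large, the new error is at most $C\varepsilon\sqrt\ell+e/2$. The starting point $\Theta_0$ has error at most $C\varepsilon\sqrt p$. So after $O(\ell)$ rounds, $e\le C\varepsilon\sqrt\ell$.

**The last round.** Form $Y$ once more, now from the whole second half of the sample. Both $\|\mathbb EY-L\|_L$ and the distance from $L$ to $T$ are at most $C\varepsilon^2\ell\le C\varepsilon_0$. So (11), with $\nu$ of order $n$, gives a matrix $\Theta_a$ with

$$\|\Theta_a-L\|_L\le C\varepsilon.$$

For the Frobenius bound, we apply Lemma A.2 again to the same $Y$ and $T$, with the Frobenius norm and a different map. Let $\mathcal V_k=\operatorname{span}(\tilde P_k,\tilde B_k)$. The new coordinates are the inner products with the matrices $E\otimes V_2$ and $V_1\otimes E$. Here $E$ runs over the standard orthonormal basis of symmetric matrices of the appropriate order, and $V_k$ runs over an orthonormal basis of $\mathcal V_k$.

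The orthogonal projections onto $\mathrm{Sym}\otimes\mathcal V_2$ and $\mathcal V_1\otimes\mathrm{Sym}$ commute, and $T$ lies in the sum of these two spaces. So we may take $\kappa_-=1$ and $\kappa_+=\sqrt2$. By (3), we may take $s=Cm$. By (N1), we may take $\lambda=C\|\Theta_0\|_2\sqrt{\ell/n}$, and the two remaining error terms are at most $C\|L\|_2\varepsilon_0$. We obtain a matrix $\Theta_b$ with

$$\|\Theta_b-L\|_F\le C\|L\|_2\varepsilon_0.$$

#### Stage 4: the factor graphs

Define the convex function

$$\mathcal J(Z)=\ell^{-5/2}\|Z-\Theta_a\|_{\Theta_0}+\|Z-\Theta_b\|_F/\|\Theta_0\|_2.\tag{12}$$

It is $C$-Lipschitz for $\|\cdot\|_L$, and $\mathcal J(L)\le C\varepsilon_0$. By the triangle inequality, any $\widehat L$ with $\mathcal J(\widehat L)\le C\varepsilon_0$ satisfies both bounds in (4). It remains to find a product Laplacian with this property.

We enumerate guesses $\hat a_k,\hat b_k,\hat q_k$ for $k=1,2$. The numbers $a_k\in[\frac12,2]$ and $b_k/\tilde\gamma\in[0,4]$ are guessed on grids of mesh $1/(np)$. So is $\log q_k$, whose range is known as follows.

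- For the Cartesian product, $q_k=p_k$.
- For the Kronecker product, we may rescale the true factors so that $q_1=q_2=\sqrt{\operatorname{Tr}L}$. This does not change $L$, $P_k$ or $Q_k$.
- For the strong product, $q_k\ge1$ and $q_1q_2=p+\operatorname{Tr}L$.

Here $\operatorname{Tr}L$ is within a factor 2 of $\operatorname{Tr}\Theta_0$. We also guess a radius $r$ among the powers of two in $[1/n,1]$.

For each guess, let $\mathcal C_1$ be the convex set of weighted graphs $W_1'$ whose matrices $L_1',K_1'$ satisfy

$$\|\hat q_2L_1'-\tilde P_1\|_{\tilde P_1}\le r,\qquad
\Big\|\frac{K_1'}{\hat q_1}-\frac{\Theta_a[g]-\hat b_2\tilde P_1}{\hat a_2}\Big\|_{\tilde N_1}\le r.$$

Define $\mathcal C_2$ symmetrically. If both sets are nonempty, pick a point of $\mathcal C_1\times\mathcal C_2$, and let $\mathcal L_{\rm lin}$ be the first-order expansion of $\mathcal L$ at that point. Minimize the convex function $\mathcal J\circ\mathcal L_{\rm lin}$ over $\mathcal C_1\times\mathcal C_2$. Among the minimizers found for all guesses, return one with the least value of $\mathcal J\circ\mathcal L$.

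Consider the grid point nearest to the truth. By (N3), $\|\Theta_a[g]-B_1\|_{N_1}\le C\varepsilon$. Since $b_2P_1\preceq2N_1$, we also have $b_2\|\tilde P_1-P_1\|_{N_1}\le C\varepsilon$. The grid errors contribute at most $C\sqrt p/(np)\le C\varepsilon$ to each norm. As $Q_1=(B_1-b_2P_1)/a_2$, the true factors lie in $\mathcal C_1\times\mathcal C_2$ for some $r\le C\varepsilon$.

On this set,

$$\mathcal L-\mathcal L_{\rm lin}=\delta L_1\otimes\delta K_2+\delta K_1\otimes\delta L_2,$$

where $\delta$ denotes the difference from the expansion point. By (N1), (N2) and $P_1\otimes N_2\preceq L$,

$$\|\delta L_1\otimes\delta K_2\|_L\le C\|\hat q_2\,\delta L_1\|_{\tilde P_1}\|\delta K_2/\hat q_2\|_{\tilde N_2}\le Cr^2.$$

The other term has the same bound. The minimizer for this guess therefore satisfies $\mathcal J\circ\mathcal L\le\mathcal J(L)+C\varepsilon^2\le C\varepsilon_0$, and so does the output. This proves (4).

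Every step is a matrix computation or a semidefinite program of polynomial size. The number of guesses is as stated in Section 4, and no step uses $m$. ∎

### A.2 Proof of Corollary 4.2

For large $C_0$ we have $\delta\le1/2$. Let $x_i$ be the eigenvalues of $L^{\dagger/2}(\widehat L-L)L^{\dagger/2}$. The divergence equals $\frac12\sum_i(x_i-\log(1+x_i))$, which is at most $\delta^2$. The second claim is (N4). The third is (N3) applied to the slices along $\mathbf 1$ in (3). ∎

### A.3 Proof of Theorem 4.3

Fix $W_2$ and vary the weights on the edges of the first factor. By (N3) and (N1), the resulting change $\Delta$ in $L$ satisfies

$$\|\Delta\|_L\ge\|\delta L_1\|_{L_1}\ge\max_e|\delta w_e|/\|L_1\|_2.$$

These matrices thus form an affine space of dimension $m_1$, and all weights remain positive in the ball of radius $r\le1/2$ around $L$.

By a volume argument, this ball contains at least $8^{m_1}$ points at mutual distance at least $r/8$. The law of one signal at each point has divergence at most $Cr^2$ from $\mathcal N(0,L^\dagger)$. By Fano's inequality, every test among these points errs, at one of them, with probability at least

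$$1-\frac{Cnr^2+\log2}{m_1\log8}\ge\frac12.$$

Apply this to the test that selects the point nearest to $\widehat L$. Finally, $\|\cdot\|_{L'}$ and $\|\cdot\|_L$ agree within a factor 2 for every $L'$ in the ball. ∎

### A.4 Proof of Theorem 4.4

Let $0$ be the hub. For leaves $i<j$, let $U_{ij}$ be the change of weights that adds 1 to the pair $ij$ and subtracts 1 from the edges $0i$ and $0j$. Extend $\mathcal L$ bilinearly, and put $G_{ij}=\mathcal L(U_{ij},W_2)$. We first show that, for all coefficients $y$,

$$c\|y\|\le\Big\|\sum y_{ij}G_{ij}\Big\|_L\le C\|y\|.\tag{13}$$

Let $U=\sum y_{ij}U_{ij}$ and $D_U=\operatorname{diag}(U\mathbf 1)$. Diagonalizing the triangle shows that the squared norm equals

$$\|D_U-U\|_{L_1}^2+2\|2D_U+U\|_{2D_1+W_1}^2.$$

In the coordinates $t_i=x_i-x_0$, the form $L_1$ is the identity and $D_U-U$ is $-2\sum y_{ij}t_it_j$. So the first term equals $2\|y\|^2$.

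For the second term, use $2D_1+W_1\succeq D_1=\operatorname{diag}(k,1,\dots,1)$. Writing $y_{ji}=y_{ij}$, that term is at most a constant times

$$\|y\|^2+\frac1k\sum_i\Big(\sum_jy_{ij}\Big)^2+\frac1{k^2}\Big(\sum_{i<j}y_{ij}\Big)^2\le C\|y\|^2.$$

This proves (13).

Now fix $k$, let $n\to\infty$, and put $\widehat L=\mathcal L(\widehat W_1,\widehat W_2)$. We may work on the event $\|\widehat L-L\|_L\le k/\sqrt n$, since the required inequality holds outside it. Taking slices along $\mathbf 1$ shows that the star edges have positive estimated weight for large $n$. It also shows that a positive multiple of $\widehat W_2$ equals $W_2+O(n^{-1/2})$.

Hence $U_{ij}$ is a feasible direction at $\widehat W_1$, and it lowers the total weight. Optimality gives

$$\langle\mathcal L(U_{ij},\widehat W_2),S-\widehat L^\dagger\rangle\ge\rho_1\ge0.$$

Since $S-\widehat L^\dagger=O_P(n^{-1/2})$, it follows that

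$$\xi_{ij}:=\sqrt n\,\langle G_{ij},L^\dagger-S\rangle\le\sqrt n\,\langle G_{ij},L^\dagger-\widehat L^\dagger\rangle+o_P(1).$$

Multiply by $y_{ij}=(\xi_{ij})_+$ and sum. By (13),

$$\|y\|^2\le C\|y\|\sqrt n\,\|\widehat L-L\|_L+o_P(1).$$

The vector $\xi$ converges in law to a centered Gaussian vector. Its coordinates have variances $2\|G_{ij}\|_L^2$, which lie in $[c,C]$. In the limit, $\mathbb E\|y\|^2\ge ck^2$ and $\mathbb E\|y\|^4\le Ck^4$. By the Paley–Zygmund inequality, $\|y\|\ge ck$ with limiting probability at least $c$. The theorem follows. ∎

### A.5 Proof of Theorem 4.5

By Theorem 4.1, we may assume $n\le p^C$. Rescale the data so that $z=1$. Then rescale the factors so that their largest weights are equal, and hence at most 1.

Let $\mu=p^{-C'}$ for a large constant $C'$. Let $\mathcal G$ be the set of Kronecker product Laplacians $L'\preceq I$ whose factors have at most $m$ edges in total and weights in $[0,1]\cap\mu\mathbb Z$. Then $\log|\mathcal G|\le Cm\log p$. Let $\widehat L$ minimize

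$$\mathcal S(L')=\tfrac12\operatorname{Tr}(L'SL')-\operatorname{Tr}L'$$

over $\mathcal G$.

Work on $\mathbf 1^\perp$. Fix $L'\in\mathcal G$, and put $\Delta=L'-L$ and $t=1/18$. The eigenvalues $x_i$ of $\Delta$ lie in $[-1,1]$. Since $L\preceq I$,

$$L+t(L'^2-L^2)\succeq(I+t\Delta)\big[L+t(1-t)\Delta^2(I+t\Delta)^{-2}\big](I+t\Delta),$$

and $\det(L+A)\ge\det L\,\det(I+A)$ for $A\succeq0$. Using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we get

$$\log\frac{\det(L+t(L'^2-L^2))}{\det L}\ge\sum_i\log(1+2tx_i+tx_i^2)\ge2t\operatorname{Tr}\Delta+\frac{\|\Delta\|_F^2}{36}.$$

A Gaussian integral now gives

$$\mathbb E\exp\big(-nt(\mathcal S(L')-\mathcal S(L))\big)\le\exp(-n\|\Delta\|_F^2/72).$$

By Markov's inequality and a union bound, with probability at least $1-p^{-3}$,

$$\|L'-L\|_F^2/72\le t\big(\mathcal S(L')-\mathcal S(L)\big)+Cm\log p/n\qquad\text{for all }L'\in\mathcal G.\tag{14}$$

Round the true factor weights down to multiples of $\mu$, and let $L^\circ\in\mathcal G$ be the resulting Laplacian. Then $\Gamma=L-L^\circ$ satisfies $0\preceq\Gamma\preceq L$ and $\operatorname{Tr}\Gamma\le2\mu p^2$. We have

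$$\mathcal S(L^\circ)-\mathcal S(L)=\tfrac12\operatorname{Tr}(\Gamma S\Gamma)-\operatorname{Tr}(\Gamma SL)+\operatorname{Tr}\Gamma.$$

Here $\mathbb E\operatorname{Tr}(\Gamma S\Gamma)=\operatorname{Tr}(\Gamma L^\dagger\Gamma)\le\operatorname{Tr}\Gamma$ and $\mathbb E\operatorname{Tr}(LSL)\le p$. By Cauchy–Schwarz,

$$\mathbb E|\mathcal S(L^\circ)-\mathcal S(L)|\le2\operatorname{Tr}\Gamma+\sqrt{p\operatorname{Tr}\Gamma}\le p^{-3}/n$$

when $C'$ is large. So with probability at least $1-p^{-3}$, we have $\mathcal S(\widehat L)\le\mathcal S(L^\circ)\le\mathcal S(L)+1/n$. Substituting $L'=\widehat L$ into (14) completes the proof. ∎
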